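# The Graphs on Which the Bidirected Steiner Tree Relaxation Is Exact

Claude

*Autonomous unpublished manuscript*

We determine the graphs on which the bidirected dicut relaxation of the Steiner tree problem is exact for all terminal sets and all nonnegative costs. There is a single excluded minor: the cube with one vertex removed, known in network coding as the butterfly. The same graphs are those on which the vertex weighted relaxation of Goemans and Myung is integral for all terminal sets, and on them this relaxation has the integer decomposition property. For a prescribed set of three terminals in an arbitrary graph, we show that the dicut relaxation is exact if and only if there is no butterfly minor rooted at these terminals.

## INTRODUCTION

Throughout, $G=(V,E)$ is a connected simple graph and $T\subseteq V$ is a nonempty set of *terminals*. A *Steiner tree* is a subtree of $G$ containing $T$; its leaves may be arbitrary. We write $\mathcal P_x\subseteq \mathbf R^E$ for the convex hull of the incidence vectors of Steiner trees. The *dominant* of a polyhedron $P$ is $dom(P)=P+\mathbf R^E_+$. A path is *long* if it has at least two edges.

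The standard relaxation of the Steiner tree problem is the bidirected dicut relaxation [25]. Goemans and Myung [13] studied its feasible region $Q_x$ in the space of the edge variables. They showed that $Q_x$ is the dominant of the projection of an undirected polytope $P'_{xy}$ that has one additional variable for each vertex. We call the relaxation *exact* for $(G,T)$ if $Q_x=dom(\mathcal P_x)$, i.e., if it gives the optimal value for every nonnegative cost function.

Three exact cases are listed in [13]: $|T|=2$, $T=V$ [9], and series-parallel graphs [23]. On series-parallel graphs, $P'_{xy}$ is itself integral [12, 19]. Later work has mostly concerned the integrality gap. It is at least $6/5$ [24], it is less than 2 [5], and it has since been shown to be at most 1.898 [21]. Small graphs have been examined by computer [4]. Feldmann et al. [10] proved that the relaxation is as strong as the hypergraphic one if no nonterminal has three nonterminal neighbors.

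Exactness also has a meaning in network coding. It holds precisely when, for all edge capacities, coding does not increase the multicast rate in the undirected network [1]. Yin et al. [26] proved that coding can help only in the presence of a $K_4$ minor. To our knowledge, no characterization of the graphs on which the relaxation is always exact has been published, although excluded minor theorems of this kind are classical for the maximum cut problem [3] and the graphical traveling salesman problem [11].

In this paper, we give such a characterization. The *butterfly* is the graph with a *center* $c$, three *corners* $s_1,s_2,s_3$, three *tips* $t_1,t_2,t_3$, and the nine edges $cs_i$ and $s_it_j$ $(i\ne j)$. It is the graph underlying the basic example of network coding [2], and it is the smallest odd wheel of Chopra and Rao [7]. We prove that the relaxation is exact for all $T$ if and only if $G$ has no butterfly minor, and that this is also the condition for $P'_{xy}$ to be integral for all $T$. In particular, if the relaxation fails on $G$ for some terminal set, then it fails for a set of three terminals. The proof decomposes integer points into trees, so it also gives a packing theorem and Kriesell's conjecture [15] for these graphs.

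The butterfly is planar, so the graphs that exclude it have bounded treewidth. Our second result applies to arbitrary graphs. For a prescribed set of three terminals, the relaxation is exact if and only if no butterfly minor has the terminals at its tips. We do not obtain a characterization for a prescribed set of four or more terminals.

The paper is organized as follows. Section 1 recalls the relaxations and the known behavior of the butterfly. Section 2 shows how two trees can exchange edges, and Section 3 uses these exchanges to decompose integer points. The characterization and its consequences are in Section 4. Section 5 treats three terminals.

## 1. A REVIEW OF THE RELAXATIONS

### 1.1. The Dicut and Vertex Weighted Relaxations

For $S\subseteq V$, let $E(S)$ be the set of edges with both ends in $S$. As usual, $x(E')=\sum_{e\in E'}x_e$. Fix a root $r\in T$, replace each edge by two opposite arcs, and discard the arcs entering $r$. With $\delta^-(S)$ the set of arcs entering $S$, let

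$$Q_w=\{w\ge 0:\ w(\delta^-(S))\ge 1 \text{ whenever } r\notin S \text{ and } S\cap T\neq\emptyset\}.$$

Then $Q_x$ is the image of $Q_w$ under the map $x_{ij}=w_{ij}+w_{ji}$. It does not depend on $r$ [13, Theorem 9].

For $x\in\mathbf R^E$ and $y\in\mathbf R^V$, put

$$\sigma(S)=y(S)-x(E(S)).$$

If $(x,y)$ is the incidence vector of the edges and vertices of a tree, then $\sigma(S)$ counts the components that the tree induces on $S$. The polytope $P'_{xy}$ consists of the nonnegative vectors $(x,y)$ with

$$\sigma(V)=1,\qquad y_t=1\quad (t\in T),\qquad \sigma(S)\ge y_k\quad (k\in S\subseteq V). \tag{1}$$

This is the system (7)–(11) of [13], with the variables $y_t$ written out. We use two facts from Theorems 5 and 6 and Corollary 7 of [13], and their proofs.

- **(F1)** $Q_x=dom(\mathrm{proj}_x(P'_{xy}))$.
- **(F2)** Let $w$ be a minimal member of $Q_w$. Put $x_{ij}=w_{ij}+w_{ji}$, $y_r=1$, and $y_v=w(\delta^-(v))$ for $v\ne r$. Then $(x,y)\in P'_{xy}$.

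### 1.2. The Butterfly

A butterfly minor consists of seven disjoint connected *branch sets* with the required adjacencies. It is *rooted* at three given vertices if these lie in the branch sets of the three tips, one in each. We call $G$ *butterfly-free* if it has no butterfly minor.

In a subdivision of $K_4$, we call the six paths between branch vertices *sides*. If the three sides of some triangle are long, the subdivision has a butterfly minor. Every graph with at most six vertices is butterfly-free. So is every series-parallel graph, and every graph obtained from $K_4$ by subdividing the edges of a 4-cycle.

The following examples are well known [1, 7, 24].

**Proposition 1.** *If $G$ has a butterfly minor rooted at the three vertices of $T$, then the dicut relaxation has gap at least $16/15$ for some nonnegative costs. If a vertex from the branch set of the center is added to $T$, it has gap at least $10/9$ for some nonnegative costs.*

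*Proof.* Select one edge of $G$ for each edge of the butterfly. Edges inside branch sets get cost 0, and all other unselected edges get cost 8. Put $w=1$ on the arcs inside branch sets.

For three terminals, let the edges $cs_i$ cost 1 and the edges $s_it_j$ cost 2. Take the root in $t_3$, and put $w=1/2$ on the arcs

$$t_3s_1,\ t_3s_2,\ s_1t_2,\ s_2t_1,\ s_1c,\ s_2c,\ cs_3,\ s_3t_1,\ s_3t_2.$$

This is feasible and costs $15/2$. A tree of the butterfly containing the tips has either four edges of cost 2, or three such edges and two edges at $c$. Hence every Steiner tree costs at least 8.

For four terminals, let the nine selected edges cost 1. Take the root in $c$, and put $w=1/2$ on the arcs $cs_i$ and $s_it_j$. This costs $9/2$. A tree of the butterfly containing the center and the tips needs two corners, and therefore five edges. ∎

## 2. EXCHANGES BETWEEN TWO TREES

In this section, parallel edges are allowed. Let $F_0$ and $F_1$ be edge-disjoint trees whose set $C$ of *common* vertices is nonempty. An *exchange* is a pair of edge-disjoint trees with the same union as $F_0,F_1$ and the same set of common vertices. A vertex outside $C$ goes to one of the new trees together with all its edges. Thus each component of $F_0-C$ or $F_1-C$ moves as a whole.

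A *$k$-fan* from a vertex $s$ to a set $Y\not\ni s$ consists of $k$ paths from $s$ to $Y$ that share only $s$ and meet $Y$ only in their ends. We use Menger's theorem and the following complement of Perfect [22]: if there is a 3-fan from $s$ to $Y$, then the ends of any 2-fan from $s$ to $Y$ are among the ends of some 3-fan.

The first lemma identifies the obstruction to separating two vertices by an exchange. The auxiliary graph $J$ forces certain parts of $F_0$ to move together.

**Lemma 2.** *Let $a$ and $b$ lie in different components of $F_1-C$. Let $J$ be a graph that is vertex-disjoint from $F_1$, and let $H=F_0\cup F_1\cup J$. Then one of the following holds.*

*(i) There is an exchange that puts $a$ and $b$ in different trees, and in which each component of $J$ is disjoint from one of the two trees.*

*(ii) After a new edge $ab$ is added to $H$, there is a subdivision of $K_4$ with branch vertices $a^*,b^*,s,k$ such that the new edge lies on the side $a^*b^*$, $a^*,b^*\in V(F_1)\setminus C$, and $s\notin V(F_1)$.*

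In case (ii), the sides $sa^*$ and $sb^*$ are long, because all edges of $H$ at $a^*$ and $b^*$ belong to $F_1$.

*Proof.* Contract each component of $F_1-C$ to a *blue* vertex. An exchange of the contracted trees expands to an exchange of the original ones, so we regard $a$ and $b$ as blue vertices. Discard the components of $J$ that miss $F_0$. Let $H^*$ be obtained from $H$ by contracting each component of $H-V(F_1)$ to a *red* vertex. Every edge of $H^*$ has a common end. Since $F_0$ connects all red and common vertices,

$$\text{deleting any set of blue vertices leaves } H^* \text{ connected.}\tag{2}$$

Call an exchange *admissible* if it separates $a$ from $b$ and, for each red vertex, sends the vertices of $F_0$ that it represents to a single tree. We prove that there is either an admissible exchange, or a subdivision of $K_4$ in $H^*+ab$ that uses $ab$ and has $a$, $b$, and a red vertex among its branch vertices. The first outcome gives (i). The second gives (ii), since a contracted vertex has degree at most 3 in the subdivision and can be expanded inside the connected set it represents. We use induction on the number of red vertices.

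Suppose first that there is no red vertex, so that $V(F_0)=C$. Choose $c\in C$ on the $a$–$b$ path of $F_1$. Write $F_1$ as the union of subtrees $F_a\ni a$ and $F_b\ni b$ that share only $c$. Root $F_0$ at $c$. For each $z\in C\setminus\{c\}$, add the edge from $z$ to its parent in $F_0$ to the one of $F_a,F_b$ that did not contain $z$. If this is done in order of depth in $F_0$, each step attaches a new leaf to a tree. The result is an admissible exchange.

Now suppose that there are red vertices. For a vertex set $X$ of $H^*$, let $N(X)$ be its set of neighbors outside $X$. Call $X$ *thin* if it is nonempty and connected, avoids $a$ and $b$, and satisfies $|N(X)|\le2$ and $N(X)\neq\{a,b\}$. By (2), a thin set has a neighbor that is not blue.

**Claim 1.** *The conclusion holds if every red vertex lies in a thin set.*

Let $X$ be maximal among the thin sets that contain a red vertex. We first show that $X$ has no red neighbor. Suppose that $p\in N(X)$ is red, and let $X'\ni p$ be thin. By maximality, $X\not\subseteq X'$. Since $X\cup\{p\}$ is connected, $X$ contains a vertex of $N(X')$. Each of $N(X)$ and $N(X')$ therefore contributes at most one vertex to $N(X\cup X')$.

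As $X\cup X'$ cannot be thin, its neighbors are $a$ and $b$. We may assume that $N(X)=\{p,a\}$ and $a\notin N(X')$. By (2), $X\cup X'$ contains all vertices other than $a$ and $b$. Hence the $a$–$b$ path of $F_1$ enters $X$ at its first step and can leave $X$ only through $p$. This is impossible, since $p$ is red.

So $N(X)$ consists of a common vertex $p$ and possibly one more vertex $q$, which is common or blue. Let $R_i$ be the part of $F_i$ formed by the edges with an end in $X$, including the edges hidden in red vertices of $X$. Each component of $R_i$ contains $p$ or $q$. Delete $X$, and add a new edge $pq$ to $F_i$ if $R_i$ contains a $p$–$q$ path. This gives two edge-disjoint trees and fewer red vertices, so induction applies.

A subdivision of $K_4$ in the smaller instance uses at most one new edge $pq$, which can be replaced by a path through $X$. Given an admissible exchange of the smaller instance, we remove the new edges and insert $R_0$ and $R_1$ into different trees, as follows.

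- If $q$ is blue, $R_1$ goes to the tree containing $q$.
- Otherwise, if there is exactly one new edge, the part $R_i$ that it represents goes to the tree that contained it.
- In the remaining cases, either assignment will do. Note that two new edges are parallel and so lie in different trees.

The result is an admissible exchange. ◇

**Claim 2.** *The conclusion holds if some red vertex $s$ lies in no thin set.*

There is a 3-fan in $H^*$ from $s$ to every set $Y$ with $a,b\in Y$, $s\notin Y$, and $|Y|\geq3$. Otherwise, at most two vertices meet all paths from $s$ to $Y$. The component containing $s$ after their deletion avoids $Y$. By (2) and $|Y|\ge 3$, its set of neighbors is not $\{a,b\}$, so it is thin.

Suppose that one vertex $c$ separates $a$ from $b$ in $H^*$. It lies on the $a$–$b$ path of $F_1$, and it is common by (2). Interchanging the two trees on the component of $H^*-c$ that contains $a$ gives an admissible exchange.

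We may thus assume that some cycle passes through $a$ and $b$. We may also assume that it contains $s$. If it does not, two paths of a 3-fan from $s$ to the cycle end on the same $a$–$b$ arc, and we reroute that arc through $s$. Let $\Pi$ be the arc containing $s$. The other arc has an inner vertex, since $a$ and $b$ are not adjacent. Let $K$ be the component of $H^*-V(\Pi)$ containing its interior.

If $K$ is adjacent to $s$, then $K$ contains a vertex with a 3-fan to $\{a,b,s\}$ running through $K$. Together with $\Pi$ and $ab$, this fan is the required subdivision.

Otherwise, let $p$ and $q$ be the neighbors of $K$ on $\Pi$ closest to $s$, on the side of $a$ and of $b$, respectively. Let

$$Y=K\cup V(\Pi[a,p])\cup V(\Pi[q,b]).$$

The two subpaths of $\Pi$ from $s$ to $p$ and $q$ form a 2-fan to $Y$. Hence there is a 3-fan from $s$ to $Y$ with ends $p$, $q$, and some $z$. Since $N(K)\subseteq Y$, we have $z\notin K$. By symmetry, assume that $z$ lies on $\Pi[a,p]$.

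Replace $\Pi[z,q]$ by the fan paths from $s$ to $z$ and $q$. The set $K$, together with the fan path to $p$ without $s$, is connected, disjoint from the new $a$–$b$ path, and adjacent to $a$, $b$, and $s$. We conclude as before. ◇

The two claims complete the induction. ∎

If $a$ and $b$ are joined by a long path outside $H$, outcome (ii) is a butterfly. To deal with the case in which they are joined only by an edge, we need the following observation.

**Lemma 3.** *Let $U$ be a 2-connected graph with at least four vertices. If a vertex $s$ outside $U$ has a 3-fan of long paths to $V(U)$, then the union of $U$ and the fan has a butterfly minor.*

*Proof.* Suppose that $U$ has at least five vertices, and let $z$ be a vertex of $U$ that is not an end of the fan. Then $z$ has a neighbor $z'$ in $U$ that is not a cut vertex of $U-z$. Indeed, if $U-z$ has cut vertices, such a neighbor exists in each of its end blocks. Contracting $zz'$ keeps $U$ 2-connected and keeps the ends of the fan distinct.

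We may therefore assume that $U$ has four vertices, in which case it has a Hamiltonian cycle. This cycle and the fan form a subdivision of $K_4$. The side through the fourth vertex of $U$ is long, and it forms a triangle with two paths of the fan. ∎

**Lemma 4.** *Let $F_0$, $F_1$, and $U$ be subgraphs of a butterfly-free multigraph. Suppose that $U$ is 2-connected, has at least four vertices, is disjoint from $F_0$, and meets two components of $F_1-C$. Then there is an exchange in which both trees meet $U$.*

*Proof.* Choose a shortest path $Q$ in $U$ whose ends $a,b$ lie in different components of $F_1-C$. Its interior avoids $F_0\cup F_1$. Apply Lemma 2 with $J$ empty. In case (i), we are done.

In case (ii), replace the new edge by $Q$ to obtain a subdivision $\Sigma$ of $K_4$. Since there is no butterfly, its side $a^*b^*$ is the single edge $ab$. Then $\Sigma-ab$ consists of three $s$–$k$ paths $\Pi_a\ni a$, $\Pi_b\ni b$, and $\Pi_0$. The vertex $s$ and its neighbors in $\Sigma$ lie in $F_0$, so every path of $\Sigma$ from $s$ to $U$ is long.

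If $U$ meets $\Pi_0$, follow each of the three paths from $s$ to its first vertex in $U$. This gives a 3-fan and contradicts Lemma 3.

Suppose that $U$ misses $\Pi_0$ and has two vertices on $\Pi_a$. Follow $\Pi_a$ and $\Pi_b$ from $s$ as before. For the third path, follow $\Pi_0$ to $k$ and then $\Pi_a$ backward until it meets $U$. This again contradicts Lemma 3. The same argument applies to $\Pi_b$.

Hence $U$ meets $\Sigma$ only in $a$ and $b$. But $U$ contains a long $a$–$b$ path, and substituting it for the edge $ab$ gives a butterfly. ∎

## 3. DECOMPOSING INTEGER POINTS

We now grow several trees at once. The augmenting structure is modeled on matroid partitioning [8], and the choice of the arc to be added follows Lovász's proof of the branching theorem [18]. The exchanges of Section 2 take the place of the exchanges of single edges.

**Theorem 5.** *Let $G$ be butterfly-free, let $r\in V$, and let $h\ge1$. Suppose that $(x,y)$ is a nonnegative integer vector with*

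$$\sigma(V)=y_r=h,\qquad \sigma(S)\ge y_k\quad(k\in S\subseteq V).$$

*Then $(x,y)$ is the sum of the incidence vectors of $h$ subtrees of $G$, each containing $r$.*

*Proof.* Let $M$ be the multigraph with $x_e$ copies of each edge $e$. A *partial packing* consists of $h$ edge-disjoint trees in $M$, each containing $r$, and an orientation of the remaining edges, which we call *free arcs*. We require that exactly $y_v-n_v$ free arcs enter each vertex $v$, where $n_v$ is the number of trees containing $v$.

A multigraph has an orientation with prescribed indegrees $d_v$ if and only if every set $S$ spans at most $d(S)$ edges, with equality for $S=V$ [14]. Our hypotheses give these conditions for $d_r=0$ and $d_v=y_v$ $(v\ne r)$. So there is a partial packing in which every tree is the single vertex $r$.

Call a partial packing *optimal* if it has as few free arcs as possible. If it has none, the theorem follows. Assume that it has some.

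Let $\kappa(S)$ be the total number of components that the $h$ trees induce on $S$. Counting vertices and edges gives

$$\sigma(S)=\kappa(S)+\#\{\text{free arcs entering }S\}.\tag{3}$$

Say that $S$ is *closed for* $v\in S$ if every tree that meets $S$ contains $v$ and induces a connected graph on $S$. In that case, $\kappa(S)=n_v$. The set $\{v\}$ is closed for $v$. If $S$ is closed for $v$ and $S'$ is closed for some $v'\in S$, then $S\cup S'$ is closed for $v$.

**Claim 1.** *There is a free arc $(u,v)$ such that no set closed for $v$ contains $u$.*

Let $v_0$ be the head of a free arc, and let $S$ be a maximal set closed for $v_0$. Since $\sigma(S)\ge y_{v_0}>n_{v_0}=\kappa(S)$, some free arc $(u,v)$ enters $S$, by (3). A set closed for $v$ and containing $u$ could be added to $S$, contrary to maximality. ◇

Given a free arc $e=(u,v)$, call a tree *foreign* if it does not contain $v$. An *augmenting sequence* for $e$ is a sequence of graphs $U_0,\dots,U_m$ with the following properties.

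- $U_0$ is the edge $e$.
- $U_i=U_{i-1}\cup P_i$, where $P_i$ is a long path in one of the trees and meets $U_{i-1}$ exactly in its two ends.
- $U_m$ meets a foreign tree.

For $i\geq1$, the graph $U_i$ is 2-connected.

The arc of Claim 1 has an augmenting sequence. Indeed, $V(U_i)$ is not closed for $v$. If it meets no foreign tree, some tree induces a disconnected graph on it, and a shortest path of this tree between two of the components serves as $P_{i+1}$. Each step adds a vertex, so the process ends.

Among all optimal partial packings, free arcs, and augmenting sequences, choose one with $m$ minimum. Let $F_0$ be a foreign tree meeting $U_m$. If $m=0$, then $u\in F_0$, and adding $e$ to $F_0$ contradicts optimality.

So $m\ge1$, and $U_{m-1}$ meets no foreign tree. Let $F_1$ be the tree containing $P_m$. Then $v\in F_1$. An inner vertex of $P_m$ lies in $F_0$, so the ends of $P_m$ lie in different components of $F_1-V(F_0)$. Let $e'=u'v$ be the edge of $P_1$ at $v$.

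**Claim 2.** $m\neq1$.

Suppose that $m=1$. If $u'\in F_0$, move $e'$ from $F_1$ to $F_0$ and add $e$ to $F_1$. This contradicts optimality.

Otherwise, let $F$ be the component of $F_1-v$ containing $u$ and $u'$, and let $J$ be the union of the other components. Apply Lemma 2 to the trees $F_0,F$, the graph $J$, and the vertices $u,u'$. None of these graphs contains $v$. In case (ii), replacing the new edge by the path $uvu'$ gives a butterfly.

So there is an exchange as in (i). Attach $v$ to one of the new trees by $e$ and to the other by $e'$. Then attach each component of $J$, by its edge to $v$ in $F_1$, to a new tree from which it is disjoint. We obtain two trees, both containing $v$. Every other vertex, including $r$, lies in as many of them as before. The arc $e$ is no longer free, which contradicts optimality. ◇

**Claim 3.** *$U_{m-1}$ has at least four vertices.*

Otherwise, $m=2$ and $U_1$ is the triangle on $u,u',v$. One of $u,u'$, say $z$, lies in a component of $F_1-V(F_0)$ that does not contain $v$. In particular, the tree containing $P_1$ is neither $F_0$ nor $F_1$. If $z=u'$, replace $e'$ by $e$ in that tree and make $(u',v)$ a free arc.

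In either case, we have an optimal partial packing with the free arc $(z,v)$. The $z$–$v$ path of $F_1$ passes through $F_0$, so it gives an augmenting sequence with $m=1$. This is a contradiction. ◇

We can now apply Lemma 4 to $F_0$, $F_1$, and $U_{m-1}$. The resulting exchange changes no $n_k$ and no free arc, so it gives another optimal partial packing. Both new trees meet $U_{m-1}$. Only one of them contains $v$, so the other is foreign.

For $i<m$, the path $P_i$ avoids $F_0$. If it lay in $F_1$, it lay in one component of $F_1-V(F_0)$, and hence it now lies in one of the new trees. Thus $U_0,\dots,U_{m-1}$ is an augmenting sequence, contrary to the choice of $m$. ∎

## 4. THE BUTTERFLY IS THE ONLY OBSTRUCTION

**Theorem 6.** *For a connected graph $G$, the following are equivalent.*

*(a) $G$ has no butterfly minor.*

*(b) For every $T$ and every integer $h\geq1$, each integer point of $hP'_{xy}$ is a sum of $h$ incidence vectors of Steiner trees.*

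*(c) $P'_{xy}$ is integral for every $T$.*

*(d) $Q_x=dom(\mathcal P_x)$ for every $T$.*

*(e) $Q_x=dom(\mathcal P_x)$ for every $T$ with $|T|=3$.*

*Proof.* Assume (a). By (1), Theorem 5 applies to every integer point of $hP'_{xy}$. Since $y_t=h$ for $t\in T$, each of the $h$ trees contains $T$. This gives (b).

Every vertex of $P'_{xy}$ is rational, so (b) shows that it is a convex combination of Steiner trees. This gives (c), and also (d) by (F1). The integer points of $P'_{xy}$ are the Steiner trees, so (c) implies (d) in the same way. Clearly, (d) implies (e). Finally, (e) implies (a) by Proposition 1. ∎

By Corollary 8 of [13], statement (d) carries over to all the relaxations listed there. Together with Proposition 1, the theorem also shows that the gap of a graph cannot be close to 1 without being equal to 1.

**Corollary 7.** *The supremum of the integrality gap of the dicut relaxation on $G$, over all terminal sets and nonnegative costs, is either 1 or at least $10/9$. It is 1 whenever $|V|\le6$.*

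The integer decomposition property yields a packing theorem. Recall that Kriesell [15] conjectured that $h$ edge-disjoint Steiner trees exist whenever every edge cut separating two terminals has at least $2h$ edges.

**Corollary 8.** *Let $M$ be a butterfly-free multigraph and let $r\in T$. Then $M$ has $h$ edge-disjoint Steiner trees if and only if it has an orientation with $h$ arc-disjoint paths from $r$ to each other terminal. In particular, Kriesell's conjecture holds for $M$.*

*Proof.* Given the trees, orient each of them away from $r$. Conversely, given the orientation, delete arcs as long as the paths continue to exist, and let $w$ count the remaining arcs. By Menger's theorem, each remaining arc enters a set that contains a terminal, avoids $r$, and is entered by exactly $h$ arcs. So $w/h$ is a minimal member of $Q_w$. By (F2), $w$ yields an integer point of $hP'_{xy}$, and Theorem 6(b) gives the trees.

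For the last statement, Nash-Williams [20] proved that every multigraph has an orientation with $\lfloor\lambda(u,v)/2\rfloor$ arc-disjoint paths from $u$ to $v$ for all $u,v$, where $\lambda$ is the local edge connectivity. ∎

In an undirected network with capacity vector $u$, the multicast rate with coding is $\max\{\rho:u\in\rho\,Q_x\}$. The rate of fractional routing is $\max\{\rho:u\in\rho\,dom(\mathcal P_x)\}$ [1, 2, 16, 17]. Theorem 6 therefore says that coding helps on an undirected graph, for some capacities and terminals, exactly when the graph contains the butterfly as a minor.

## 5. THREE TERMINALS

We now fix the terminals and allow $G$ to be arbitrary. The proof is independent of Sections 2 and 3. It uses an optimal dual solution to keep six paths apart. The dual is a form of the simplex embedding of Chakrabarty, Devanur, and Vazirani [6].

**Theorem 9.** *Let $T=\{t_1,t_2,t_3\}$. Then $Q_x=dom(\mathcal P_x)$ if and only if $G$ has no butterfly minor rooted at $T$.*

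*Proof.* One direction is Proposition 1. For the other, suppose that the relaxation has a value smaller than the optimum for some nonnegative cost function $l$. By continuity, we may take $l>0$.

We regard flows as antisymmetric functions on the arcs of the bidirected graph, with all arcs retained, and write $\operatorname{div}$ for the net outflow. Consider the program

$$\text{Minimize }\sum_{e\in E}l_e\sum_{i=1}^3|f^i(e)|\quad\text{subject to}\quad \operatorname{div}f^i=\mathbf 1_{t_i}-\nu\quad(i=1,2,3),\tag{4}$$

where $\nu\in\mathbf R^V$ is a free variable. The constraints say that $f^i-f^j$ is a unit flow from $t_i$ to $t_j$, and they imply $\nu(V)=1$.

The value of (4) is at most that of the relaxation. To see this, take $w\in Q_w$ with root $t_3$. Let $g^1$ and $g^2$ be unit flows from $t_3$ to $t_1$ and $t_2$ within the capacities $w$, and let $g^3=0$. Let $g$ be the arcwise median of these three functions, and put $f^i=g-g^i$. This is feasible for (4), and on each edge $e=uv$,

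$$\sum_i|f^i(e)|=\max_ig^i(u,v)-\min_ig^i(u,v)\le w_{uv}+w_{vu}.$$

Let $(f,\nu)$ be optimal for (4). If $\nu\geq0$, its cost is at least $\sum_v\nu(v)\sum_i\operatorname{dist}(t_i,v)$, which is at least the cost of an optimal Steiner tree. So $\nu(c)<0$ for some vertex $c$.

By duality, there are functions $\varphi_1,\varphi_2,\varphi_3$ on $V$ with $\varphi_1+\varphi_2+\varphi_3=0$ such that, on every arc $(u,v)$,

$$\varphi_i(v)-\varphi_i(u)\le l_{uv},\qquad\text{with equality if } f^i(u,v)>0.\tag{5}$$

We normalize them so that $\varphi_i(c)=0$ for all $i$. In what follows, $\{i,j,k\}=\{1,2,3\}$.

**Claim 1.** *There are neighbors $a_i$ of $c$ and paths $P_{ij}$ from $a_i$ to $t_j$ along which $\varphi_i$ is positive and nondecreasing, while $\varphi_j$ is nonpositive and nonincreasing.*

Consider an arc with $f^i>f^j$. Either $f^i>0$ or $f^j<0$ on it. By (5), either $\varphi_i$ increases by the cost of the arc or $\varphi_j$ decreases by that amount. Since $\varphi_k$ changes by at most the same amount, $\varphi_i$ does not decrease and $\varphi_j$ does not increase. These arcs therefore form an acyclic digraph. As they carry a unit flow from $t_i$ to $t_j$, each of them starts a directed path to $t_j$.

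Since $\operatorname{div}f^i(c)>0$, there is an arc $(c,a_i)$ with $f^i>0$. Then $\varphi_i(a_i)=l_{ca_i}$, and so $\varphi_j(a_i)\le0$. By (5), $f^j\le0$ on this arc. We extend the arc to $t_j$ as above and delete $c$. ◇

The signs in Claim 1 show that the six paths avoid $c$ and that

$$P_{ij}\ \text{is disjoint from}\ P_{ji},\ P_{jk},\ \text{and}\ P_{ki}.\tag{6}$$

**Claim 2.** *After contracting edges that avoid $T\cup\{c\}$, we may assume in addition that*

$$P_{ij}\ \text{and}\ P_{ik}\ \text{visit their common vertices in the same order.}\tag{7}$$

Let $K_i$ be the set of vertices at which $\varphi_i$ is the only positive coordinate. It contains $P_{ij}\cap P_{ik}$. It does not contain $c$. Nor does it contain a terminal, since $t_j$ lies on $P_{ij}$ and $P_{kj}$ and so has two positive coordinates. For each $i$, contract all edges inside $K_i$ whose ends have the same value of $\varphi_i$. Signs are preserved, and hence so is (6).

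Suppose that $u$ precedes $v$ on $P_{ij}$, that both lie in $K_i$, and that $\varphi_i(u)=\varphi_i(v)$. Between them, $\varphi_i$ is constant and $\varphi_j$ is nonincreasing, so $\varphi_k\le\varphi_k(v)\le0$. The whole subpath thus lies in $K_i$ and is contracted.

It follows that $P_{ij}$ remains a path and that its vertices in $K_i$ now have strictly increasing values of $\varphi_i$. The same holds for $P_{ik}$, which proves (7). ◇

We no longer need the functions $\varphi_i$. Among all systems of paths $P_{ij}$ from $a_i$ to $t_j$ that avoid $c$ and satisfy (6) and (7), choose one minimizing $\sum_i|V(P_{ij})\cap V(P_{ik})|$.

Let $s_i$ be the last common vertex of $P_{ij}$ and $P_{ik}$. By (6), it lies on none of the other four paths. Let $A_{ij}$ and $B_{ij}$ be the parts of $P_{ij}$ strictly before and strictly after $s_i$. Then $B_{ij}$ avoids $P_{ik}$. It contains $t_j$, because $t_j$ lies on $P_{kj}$ and is therefore different from $s_i$.

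**Claim 3.** *$A_{ij}$ is disjoint from $B_{kj}$.*

Otherwise, follow $P_{ij}$ to its first vertex in $B_{kj}$, and continue along $B_{kj}$ to $t_j$. Use this path in place of $P_{ij}$. The part $B_{kj}$ avoids $P_{ji}$, $P_{jk}$, and $P_{ik}$ by (6), and it avoids $P_{ki}$ by the choice of $s_k$. Hence (6) and (7) still hold. The new path meets $P_{ik}$ in a proper subset of the old common vertices, since it omits $s_i$. This contradicts minimality. ◇

Take the branch sets

$$\{c\}\cup\bigcup_{i\ne j}V(A_{ij}),\qquad \{s_i\}\quad(i=1,2,3),\qquad V(B_{ij})\cup V(B_{kj})\quad(j=1,2,3).$$

They are connected. They are pairwise disjoint by (6), Claim 3, and the choice of the $s_i$. The vertex $s_i$ is adjacent to the first set and to the sets containing $t_j$ and $t_k$. This is a butterfly minor rooted at $T$. ∎

For a prescribed set of four or more terminals, a rooted butterfly need not cause a gap, as the case $T=V$ shows. We leave open whether, for a 2-connected graph and an arbitrary terminal set, the relaxation is exact precisely when there is no butterfly minor with a terminal in each tip and no terminal in any corner.
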